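# Compact Length-Independent Models of the Capacitated Vehicle Routing Problem on Trees: The Limit Is Three Quarters

Claude

*Autonomous unpublished manuscript*

**Summary.** Chandran and Raghavan gave two compact integer programs for the capacitated vehicle routing problem on trees (TCVRP), with linear relaxations that were very tight in their tests. We determine how much any such relaxation can guarantee, when its constraints may depend arbitrarily on the tree, the demands, and the capacity, but not on the edge lengths. For every fixed $\varepsilon>0$, we construct instances with $n$ customers and exponentially large capacity on which an LP/IP guarantee of $3/4+\varepsilon$ requires $2^{\Omega(n^{1/7})}$ inequalities. No complexity assumption is used. The constant is best possible: given unlimited preprocessing time, every instance has a polynomial-size model that guarantees $3/4-\varepsilon$. If the size may also be polynomial in the capacity, then $1-\varepsilon$ is attainable.

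**Key words:** Vehicle routing on trees; extended formulations; integrality gap; lower bounds.

## 1 Introduction

An integer program for vehicle routing is most useful when it is small enough to hand directly to a solver and has a strong linear relaxation. These aims compete. Trees are a natural place to measure the conflict, since the order of visits is easy to choose there and only the assignment of customers to vehicles is difficult.

In the TCVRP we are given a tree with non-negative edge lengths, a depot, and $n$ customers with integer demands. Any number of vehicles of capacity $C$ may be used. Each customer must be served by a single vehicle, and the total distance is to be minimized.

Labbé et al. [15] introduced the problem, together with bin-packing lower bounds and a 2-approximation algorithm. Mbaraga et al. [20] solved it by column generation. Chandran and Raghavan [7] proposed two compact models, the depth first ordered formulation and the treeroute formulation. They strengthened both with bin-packing bounds computed in advance, and reported average LP/IP ratios of at least 0.959. This invites the question of what better inequalities, new variables, or more preprocessing could guarantee in the worst case.

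Approximation results do not settle the question. Mathieu and Zhou [19] gave a $(3/2+\varepsilon)$-approximation algorithm, and a ratio below $3/2$ is NP-hard because it is hard to tell whether two vehicles suffice [9]. But a single precomputed bin-packing inequality removes that difficulty from a model. For splittable demands, the bound obtained by rounding up the demand below each edge has worst-case gap exactly $4/3$ [1, 3]. That result concerns one particular bound, and the unit-demand problem has an approximation scheme [18].

We consider all linear models in which the lengths enter only through the objective. For each fixed $\varepsilon>0$, the situation is as follows.

| Requirement on the model | Attainable LP/IP guarantee | Unattainable |
|---|---|---|
| Built in polynomial time | $2/3-\varepsilon$ | $2/3+\varepsilon$, unless P = NP [9] |
| **Size polynomial in $n$, any preprocessing** | $\mathbf{3/4-\varepsilon}$ | $\mathbf{3/4+\varepsilon}$ |
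| Size polynomial in $n$ and $C$ | $1-\varepsilon$ | |

Our main contribution is the middle row. The other two attainability statements arise along the way, and are polyhedral counterparts of the algorithms in [18, 19].

The lower bound uses the factorization method of Yannakakis [24], in the approximate form of Braun et al. [5]. Bounds of this kind for constraint satisfaction are due to Chan et al. [6] and Kothari et al. [14]; see also [25]. Encoding equations in the digits of item sizes is standard, and gives lower bounds for exact knapsack formulations [2, 22]. The new steps are a routing instance that turns these tools into a gap of $4/3$, and a combination of two models that matches it.

Section 2 gives the definitions and the two theorems. Section 3 proves the lower bound. Sections 4 and 5 develop the two models and combine them, and Section 6 concludes.

## 2 Preliminaries

As in [7], the depot has degree 1. We call its child the *root*. For a node $v$ other than the depot, $T(v)$ is the sub-tree consisting of $v$ and its descendants, $D_v\le C$ is its demand, and $L_v$ is the length of the edge above it. We write $D(S)$ for the total demand of a set $S$. An *instance* consists of the tree, the demands, and the capacity.

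A *solution* is a partition of the customers into *routes* of load at most $C$. Its *traffic* $u_v$ is the number of routes that meet $T(v)$. The distance traveled is $2L\cdot u$. We drop the factor 2 and write $\mathrm{IP}(L)$ for the minimum of $L\cdot u$. Merging two routes never increases traffic.

A *formulation* of an instance is a system of linear equations and inequalities, in variables $t=(t_v)$ and any auxiliary variables, such that every traffic vector $u$ admits a feasible point with $t\le u$. Its *size* is the number of inequalities, and $\mathrm{LP}(L)$ is the minimum of $L\cdot t$ over the system. It has *strength* $\rho$ if
$$\mathrm{LP}(L)\ge \rho\,\mathrm{IP}(L)\qquad\text{for all }L\ge0 .$$
Both relaxations in [7] are formulations, with $t_v$ equal to half the coefficient of $L_v$ in the objective. They remain so when valid inequalities are added, however these are computed.

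**Theorem 1.** *For every $\varepsilon\in(0,1/4)$ there are a constant $c>0$ and instances with arbitrarily large $n$ on which every formulation of strength $3/4+\varepsilon$ has size at least $2^{cn^{1/7}}$. The trees have depth three, the total demand is $2C$, and $\log C=O(n)$.*

**Theorem 2.** *Fix $\varepsilon>0$. Every instance has*

*(a) a formulation of strength $3/4-\varepsilon$ and size polynomial in $n$;*

*(b) a formulation of strength $2/3-\varepsilon$ and size polynomial in $n$ that can be built in polynomial time;*

*(c) a formulation of strength $1-\varepsilon$ that can be built in time polynomial in $n$ and $C$.*

*The degrees of the polynomials depend only on $\varepsilon$.*

We use one outside result beyond linear programming duality and the Chernoff bound. For an integer $p\ge2$, let $\omega=e^{2\pi i/p}$. Let $|\beta|$ be the number of non-zero entries of a vector $\beta$ over $\mathbb Z_p$. For a real function $\phi$ on a finite power of $\mathbb Z_p$, let $\hat\phi(\beta)=\mathbb E[\phi(x)\omega^{\beta\cdot x}]$. Expectations and norms refer to the uniform distribution. The General Hypercontractivity Theorem [21, Chapter 10] implies that, for $q>2$,
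$$\sum_\beta (pq)^{-|\beta|}\,|\hat\phi(\beta)|^2\le\|\phi\|_{q/(q-1)}^2 . \tag{1}$$

## 3 Lower Bound

The instance has a trunk of length 1 and many branches of total length 1. Three vehicles cost at least $3+1$. Two vehicles must both enter almost every branch, so they cost almost $2+2$. A small formulation, however, cannot rule out two vehicles that share almost no branch, at a cost near $2+1$.

Throughout this section $p=\lceil1/\varepsilon\rceil$, constants may depend on $p$, and $k$ is sufficiently large.

### 3.1 A System of Equations

We begin with a system that is far from satisfiable but looks satisfiable locally. The construction follows Grigoriev [12] and Schoenebeck [23].

**Lemma 1.** *There are a constant $\eta>0$ and a system $Az=b$ over $\mathbb Z_p$, with $k$ variables and $M=4p^2k$ equations, each prescribing the sum of three distinct variables, such that*

*(i) no assignment satisfies more than $2M/p$ equations;*

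*(ii) among any $s$ equations, $1\le s\le\eta k$, more than $s/2$ variables occur exactly once.*

*Proof.* Choose the triples and right-hand sides independently and uniformly. By the Chernoff bound, (i) fails with probability at most $p^ke^{-M/(3p)}$, which tends to zero.

Let $j=\lfloor7s/4\rfloor$ and $\eta\le1/2$. The probability that some $s$ equations involve at most $j$ variables is at most
$$\binom Ms\binom kj\Big(\frac jk\Big)^{3s}\le\Big(\frac{eM}{s}\Big)^se^{7s/4}\Big(\frac{7s}{4k}\Big)^{5s/4}=\big(c_0(s/k)^{1/4}\big)^s$$
for a constant $c_0$. If $c_0\eta^{1/4}\le1/4$, these probabilities sum to at most $1/3$. Finally, if $s$ equations involve more than $7s/4$ variables, then more than $2(7s/4)-3s=s/2$ of those variables occur exactly once. □

Fix such a system. Let $f(z)$ be the fraction of equations that $z$ violates, and put $d=\lfloor\eta k/8\rfloor$.

**Lemma 2.** *There is a function $W:\mathbb Z_p^k\to\mathbb R$ with $|W|\le p^k$, $\mathbb E[W]=1$, and $\mathbb E[Wf]=0$, such that $\mathbb E[W\mid z_J]\ge0$ for every set $J$ of at most $2d$ variables.*

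*Proof.* For $\lambda\in\mathbb Z_p^M$, Lemma 1(ii) gives
$$|\lambda|\le2|\lambda A|\qquad\text{whenever }|\lambda|\le8d. \tag{2}$$
Define
$$W(z)=\sum_{|\lambda|\le4d}\omega^{\lambda\cdot(Az-b)} .$$
Pairing $\lambda$ with $-\lambda$ shows that $W$ is real. By (2), different terms have different vectors $\lambda A$, so there are at most $p^k$ terms.

Conditioning on $z_J$ retains exactly the terms for which $\lambda A$ is supported in $J$. Their indices form a group $H_J$. Indeed, a sum of two such indices has at most $8d$ non-zero entries, and hence at most $2|J|\le4d$ by (2). Thus $\mathbb E[W\mid z_J]$ is the sum of a character over $H_J$, and equals $0$ or $|H_J|$.

Since $H_\emptyset=\{0\}$, we have $\mathbb E[W]=1$. If $J$ consists of the variables of one equation, then $H_J$ contains the corresponding unit vector. The character is therefore non-trivial whenever that equation is violated, and its sum is zero. Averaging over the equations gives $\mathbb E[Wf]=0$. □

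### 3.2 Hiding the System

We now give each variable $m$ copies. The edge lengths will select the copies that matter. Put
$$K=p^{2k/d}=O(1),\qquad m=\lceil2K^3p^8k^2\rceil=\Theta(k^2).$$
For an array $x\in\mathbb Z_p^{k\times m}$ and a selection $y\in\{1,\dots,m\}^k$, let $x_y=(x_{1y_1},\dots,x_{ky_k})$. If $x$ and $y$ are independent and uniform, then $x_y$ is uniform.

The next lemma is a version of the lifting argument of [14], using the decomposition of [10, 11]. We include a proof because we need a general modulus and an explicit value of $m$.

**Lemma 3.** *For every set $X$ of arrays and every set $Y$ of selections,*
$$\mathbb E\big[\mathbf 1_X(x)\,\mathbf 1_Y(y)\,W(x_y)\big]\ge-3p^{-k}.$$

*Proof.* We first decompose $X\times Y$. While the remaining part $Y'$ of $Y$ has probability at least $p^{-2k}$, choose a largest set $I\subseteq\{1,\dots,k\}$, possibly empty, for which some $a$ satisfies
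$$\Pr[y_I=a\mid Y']\ge(K/m)^{|I|}.$$
Remove $Y''=\{y\in Y':y_I=a\}$ from $Y'$. The left side above is at most $m^{-|I|}p^{2k}=m^{-|I|}K^d$, so $|I|\le d$. By maximality,
$$\Pr[y_S=a'\mid Y'']\le(K/m)^{|S|}\qquad\text{for all }S\text{ disjoint from }I\text{ and all }a'. \tag{3}$$

For each $Y''$, split $X$ into classes $X''$ according to the value $c=(x_{ia_i})_{i\in I}$. Discard the classes of probability below $p^{-3k}$, and also the final remainder of $Y$. The discarded pairs $(x,y)$ have probability at most $2p^{-2k}$, so they contribute at least $-2p^{-k}$. It suffices to show that $W(x_y)$ has mean at least $-p^{-k}$ on each remaining $X''\times Y''$.

For $\alpha\in\mathbb Z_p^k$ vanishing on $I$, let $\mu(\alpha)$ be the mean of $\omega^{\alpha\cdot x_y}$ on $X''\times Y''$. We claim that
$$\sum_{\alpha\ne0}K^{|\alpha|}|\mu(\alpha)|\le1. \tag{4}$$
Let $\phi=\mathbf 1_{X''}/\Pr[X'']$, so that $\|\phi\|_{k/(k-1)}=\Pr[X'']^{-1/k}\le p^3$. If $S$ is the support of $\alpha$, then
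$$\mu(\alpha)=\sum_{a'}\Pr[y_S=a'\mid Y'']\;\hat\phi(\beta_{\alpha,a'}),$$
where $\beta_{\alpha,a'}$ has entry $\alpha_i$ in position $(i,a'_i)$ for $i\in S$ and is zero elsewhere. These arrays are all distinct, and $|\beta_{\alpha,a'}|=|\alpha|$. By (3), the squares of the probabilities sum to at most $(K/m)^{|\alpha|}$. The Cauchy–Schwarz inequality and (1) with $q=k$ now give
$$\sum_{\alpha\ne0}K^{|\alpha|}|\mu(\alpha)|\le p^3\Bigg(\sum_{\alpha\neq0}\Big(\frac{K^3pk}{m}\Big)^{|\alpha|}\Bigg)^{1/2}\le p^3\Bigg(\Big(1+\frac1{2p^6k}\Big)^k-1\Bigg)^{1/2}\le1 .$$
This proves (4).

By Fourier inversion, the mean of $W(x_y)$ on $X''\times Y''$ is $\sum_\alpha\mu(\alpha)w(\alpha)$, where
$$w(\alpha)=\mathbb E[W(z)\omega^{-\alpha\cdot z}\mid z_I=c].$$
If $|\alpha|\le d$, condition further on the variables in the support of $\alpha$. Lemma 2 then shows that $|w(\alpha)|\le w(0)$. For all other $\alpha$ we have $|w(\alpha)|\le p^k$. Since $\mu(0)=1$, it follows from (4) that the mean is at least $w(0)-w(0)-p^kK^{-d}=-p^{-k}$. □

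### 3.3 The Routing Instance

A *test* $g$ consists of an equation of $Az=b$ and one copy of each of its three variables. Write $b_g$ for the right-hand side. An array $x$ *passes* $g$ if the three chosen entries sum to $b_g$ modulo $p$. There are $Mm^3=\Theta(k^7)$ tests.

**Lemma 4.** *There are $n=\Theta(k^7)$ customers with positive integer demands of total $2C$, where $\log C=O(n)$, with the following properties. The two-route solutions correspond bijectively to the arrays $x$. Each test $g$ has its own two customers $o_g$ and $s_g$, and these share a route exactly when $x$ passes $g$.*

*Proof.* Introduce binary variables $\xi_{ija}$ for $0\le a<p$, $\zeta_{gh}$ for $0\le h\le3p-3$, and $s_g,o_g$. For every position $(i,j)$ and every test $g$, impose
$$\sum_a\xi_{ija}=1,\qquad\sum_h\zeta_{gh}=1,\qquad o_g=1,$$
$$\sum_hh\,\zeta_{gh}=\sum_{(i,j)\text{ chosen by }g}\ \sum_aa\,\xi_{ija},\qquad s_g=\sum_{h\equiv b_g\ (\mathrm{mod}\ p)}\zeta_{gh}.$$
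The binary solutions correspond to the arrays, with $\xi_{ija}=1$ meaning $x_{ij}=a$. Moreover, $s_g=o_g$ exactly when $x$ passes $g$.

Create a customer for each variable, a reference customer $*$, and a twin $v'$ for each of these customers $v$. Describe a division of the customers into two sets by signs $\sigma_v=\pm1$, normalized by $\sigma_*=1$. In each equation, replace each variable $v$ by $(\sigma_v+\sigma_*)/2$, replace the constant 1 by $\sigma_*$, and multiply by 2. Add the equations $\sigma_v+\sigma_{v'}=0$.

We obtain homogeneous integer equations $\Phi_0(\sigma)=\dots=\Phi_{H-1}(\sigma)=0$, with $H=O(n)$, whose normalized solutions correspond to the arrays. They imply that $\Phi_H(\sigma)=\sum_v\sigma_v$ also vanishes.

Let $B$ be an integer constant exceeding the sum of the absolute coefficients of each of $\Phi_0,\dots,\Phi_{H-1}$. Define the demands by the identity of linear forms
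$$\sum_vD_v\sigma_v=2\sum_{j=0}^HB^j\Phi_j(\sigma),$$
and let $C=\frac12\sum_vD_v$. Each demand is positive, since $B^H>(B-1)\sum_{j<H}B^j$.

A division is feasible exactly when $\sum_vD_v\sigma_v=0$. This holds exactly when $\Phi_0,\dots,\Phi_{H-1}$ all vanish. Otherwise the first non-zero value among them would be a multiple of $B$ of absolute value less than $B$. □

Make $*$ the root, make each $s_g$ a child of $o_g$, and make every other customer a child of $*$. This tree has depth three.

*Proof of Theorem 1.* A selection $y$ picks one test for each equation. Define lengths $L^y$ by giving length 1 to the edge above $*$, length $1/M$ to the edge above $o_g$ for each picked test, and length 0 to all other edges. The traffic vector $u(x)$ of the two-route solution $x$ satisfies
$$L^y\cdot u(x)=3+f(x_y)\ge4-2/p .$$
A solution with three or more routes costs at least 4. Hence a formulation of strength $3/4+\varepsilon$ has
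$$\mathrm{LP}(L^y)\ge(3/4+\varepsilon)(4-2/p)\ge3+\varepsilon .$$

Let the formulation have size $s$. Add variables $t'\ge t$ and minimize $L^y\cdot t'$, which does not change the value. For each $x$, fix a feasible point with $t'=u(x)$, and let $F_j(x)\ge0$ be its slack in inequality $j$, for $1\le j\le s+n$. Let $G_j(y)\ge0$ be optimal dual multipliers for $L^y$. Duality gives
$$L^y\cdot u(x)-\mathrm{LP}(L^y)=\sum_{j\ge1}F_j(x)G_j(y).$$
With $F_0=1$ and $G_0(y)=\mathrm{LP}(L^y)-3-\varepsilon\ge0$, this becomes
$$f(x_y)-\varepsilon=\sum_{j=0}^{s+n}F_j(x)G_j(y). \tag{5}$$

Each product in (5) lies in $[0,1]$ for all $x$ and $y$. We may therefore rescale so that every $F_j$ and $G_j$ takes values in $[0,1]$. Then
$$F_j(x)G_j(y)=\int_0^1\!\!\int_0^1\mathbf 1[F_j(x)>a]\;\mathbf 1[G_j(y)>a']\,da\,da' .$$
Multiply (5) by $W(x_y)$ and take expectations. Lemmas 2 and 3 give $-\varepsilon\ge-3(s+n+1)p^{-k}$. Thus $s\ge\varepsilon p^k/3-n-1$, and $k=\Theta(n^{1/7})$. □

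Chandran and Raghavan also use the lengths to choose a fleet size before solving their model. This does not escape the bound. The proof needs only the two-route solutions to be feasible. If $L$ selects one of at most $n$ such systems, we list the inequalities of all of them in (5) and set $G_j(y)=0$ for the systems not selected. One of the systems must then have size $2^{\Omega(n^{1/7})}$.

## 4 Label Formulation

Our first model records upper bounds on the loads that cross each edge. Up to a factor close to 1, it loses nothing on edges of traffic 1 and one vehicle on all other edges.

We make three simplifications. Replacing $D_v$ by $(n+1)D_v+1$ and $C$ by $(n+1)C+n$ makes all demands positive and preserves the feasible routes. By adding edges of length zero, we arrange that each node has at most two children and that the customers are exactly the leaves; the tree still has $O(n)$ nodes. Finally, we divide all demands by $C$, so that vehicles have capacity 1. From now on, $r\ge2$ is a fixed integer and $\alpha=1/r$.

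Let $P$ be the set of vectors that dominate a convex combination of traffic vectors. An *inner model* is a polytope $\mathcal R\subseteq P$, given as the projection of a linear system.

**Lemma 5.** *If an inner model satisfies $\min_{t\in\mathcal R}L\cdot t\le\rho\,\mathrm{IP}(L)$ for all $L>0$, then adding $O(n)$ variables and inequalities yields a formulation of strength $1/\rho$.*

*Proof.* The hypothesis extends to $L\ge0$ by continuity. Let
$$Q=\{t:\rho t\ge t'\text{ for some }t'\in\mathcal R\}.$$
If a traffic vector $u$ lay outside $Q$, separation would give $L\ge0$ with $L\cdot u<\min_QL\cdot t\le\mathrm{IP}(L)$, which is impossible. So $Q$ is a formulation. Its strength is $1/\rho$ because $\mathcal R\subseteq P$. □

### 4.1 Two Packing Procedures

It is convenient to allow *items* with sizes in $(0,1]$ at arbitrary nodes. Solutions and traffic are defined for items as they are for customers.

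The *sweep with threshold* $\theta\le1/2$ is a form of the bottom-up merging in [7, 15]. Each item starts as a bundle. A bundle is *closed* if its load is at least $\theta$, and *open* otherwise. Working upward, we merge open bundles at each node in pairs until at most one remains, and pass that one to the parent. Every merged bundle has load less than $2\theta$.

**Lemma 6.** *The sweep with threshold $1/2$ gives a solution with traffic at most $\lceil2a_v\rceil$ at each $v$, where $a_v$ is the total size of the items in $T(v)$.*

*Proof.* At most $2a_v$ bundles are closed within $T(v)$, and strictly fewer than $2a_v$ if an open bundle leaves $v$. □

The second procedure is the forest rounding of Lenstra et al. [16]. Becker and Paul [4] use a related assignment lemma for routing.

**Lemma 7.** *Consider a solution and some disjoint non-empty sets of items, called blocks. We can remove some blocks, and give each other block entirely to one route that met it, so that no load increases. Each removed block can be charged to a different route that met it.*

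*Proof.* Join each route to the blocks it meets, and weight each edge by the load of the intersection. While there is a cycle, shift weight alternately around it until an edge vanishes. This preserves the total weight at every vertex. Root each tree of the resulting forest at a route. Give each childless block to its parent, which already carries all its weight. Remove every other block and charge it to one of its children. □

### 4.2 The Model

A *plan* assigns to each node $v$ a multiset $\Lambda_v$ of *labels* in $(0,1]$. We require that the items at $v$, together with the labels of its children, can be packed into bins whose capacities are the members of $\Lambda_v$. Following these packings upward gives a solution with traffic at most $|\Lambda_v|$. The *cost* of the plan is $\sum_vL_v|\Lambda_v|$. In a *$(Y,\beta)$-plan*, all labels lie in the finite set $Y$ and each $\Lambda_v$ has at most $\beta$ distinct values.

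**Lemma 8.** *There is an inner model of size $(n|Y|)^{O(\beta)}$ whose minimum, for every $L\ge0$, is at most the cost of any $(Y,\beta)$-plan for the customers. For fixed $\beta$, it can be built in polynomial time from the instance and $Y$.*

*Proof.* We use the standard linear description of a dynamic program [17]. Bins that receive no customer can be deleted, so we may assume $|\Lambda_v|\le n$. Each node then has $(n|Y|)^{O(\beta)}$ possible multisets, which we call states.

A *configuration* $\tau$ at $v$ specifies a state $\tau(v)$ and a state for each child of $v$, subject to the packing requirement. That requirement involves at most $2\beta$ distinct item sizes, so it can be tested by dynamic programming over their multiplicities. Take variables $\pi_{v\tau}\ge0$ and the constraints
$$\sum_\tau\pi_{v\tau}=1,\qquad t_v=\sum_\tau|\tau(v)|\,\pi_{v\tau},\qquad\sum_{\tau:\,\tau(w)=\Lambda}\pi_{v\tau}=\sum_{\tau:\,\tau(w)=\Lambda}\pi_{w\tau}$$
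for every node $v$, child $w$ of $v$, and state $\Lambda$. Every plan with these states gives a feasible point. Conversely, given a feasible point, we can sample configurations from the root downward, each conditioned on the state its parent chose. This gives a random plan with $\mathbb E|\Lambda_v|=t_v$. Hence $t\in P$. □

### 4.3 Few Distinct Labels Suffice

Call $Y\subset(0,1]$ *additive* if it contains 1 and every sum of its members that is at most 1. The next two lemmas adapt linear grouping [8], as applied to tree routing in [13, 18]. Lengths are used only in the analysis, so the model remains independent of them.

**Lemma 9.** *There is $\beta_0=\beta_0(\alpha)$ with the following property. Let $Y$ be additive, and let all item sizes lie in $Y\cap[\alpha,1]$. For every $L>0$ and every solution with traffic $u$, there is a $(Y,\beta_0)$-plan of cost at most $(1+\alpha)L\cdot u$. It has no labels in sub-trees without items.*

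*Proof.* Put $\gamma=\alpha^2/2$ and $\kappa=\alpha^2\gamma/8$. Let $h(v)$ be the distance from the depot to $v$. Let $c(R)$ be the length of the union of the paths from route $R$ to the depot, so that $\sum_Rc(R)=L\cdot u$. Each route has at most $1/\alpha$ items.

A *zone* is a maximal connected set of non-depot nodes with the same value of $\lfloor\log_{1+\gamma}h(v)\rfloor$. Its *top* is its highest node. The *parts* of a route $R$ in a zone $Z$ are its single items located in $Z$, and the non-empty sets $R\cap T(z')$ for tops $z'$ whose parent is in $Z$. If $z$ is the top of $Z$, these parts partition $R\cap T(z)$.

*Delaying merges.* Give the root one label 1 for each route. For any other node $v$, take the parts in the zone of its parent that lie in $T(v)$, and let $\Lambda_v$ consist of their loads. This is a plan, in which parts travel separately until they reach the top of their zone.

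At a top $z$ there are exactly $u_z$ labels. A route $R$ with $j\ge1$ parts in the zone of $z$ incurs there an extra cost of at most
$$(j-1)\gamma h(z)\le(j-1)\gamma c(R).$$
The parts split $R$ successively into single items, so the numbers $j-1$ sum to $|R|-1$ over all zones. The total extra cost is at most $(\gamma/\alpha)L\cdot u=(\alpha/2)L\cdot u$.

*Grouping.* Let the zone with top $z$ have $k_z$ parts, with loads $a_1\ge a_2\ge\cdots$, and put $g=\lfloor\kappa k_z\rfloor$. If $g=0$, there are fewer than $1/\kappa$ parts and we change nothing. Otherwise, split the list into consecutive groups of $g$ parts, the last possibly smaller. Raise each part's label to the largest load in its group. At most $2/\kappa+1$ values remain.

At $z$, part $i>g$ can take the place of part $i-g$, since its new label is at most $a_{i-g}$. Each of the first $g$ parts receives a new bin with label 1, which we add at $z$ and at all its non-depot ancestors. These changes can be made in all zones at once, because the bins at $z$ are only enlarged by the zone above. We obtain a $(Y,\beta_0)$-plan with $\beta_0=\lceil2/\kappa\rceil+2$.

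The new bins cost at most $\kappa\sum_zk_zh(z)$, and $k_z$ is at most the number of items in $T(z)$. The tops on the path from a node $v$ to the depot have different values of $\lfloor\log_{1+\gamma}h\rfloor$. Their distances from the depot therefore sum to at most $(1+\gamma)^2h(v)/\gamma\le4h(v)/\gamma$. The distances of all items sum to at most $\sum_Rc(R)/\alpha$. Hence the new bins cost at most $\frac{4\kappa}{\alpha\gamma}L\cdot u=(\alpha/2)L\cdot u$. □

**Lemma 10.** *There is $\beta=\beta(\alpha)$ with the following property. Let $Y$ be additive, and let the items be one per leaf, with sizes in $Y$. For every $L>0$ and every solution with traffic $u$, there is a $(Y,\beta)$-plan of cost at most $(1+10\alpha)L\cdot u$.*

*Proof.* Call $v$ *busy* if $u_v>1/\alpha$. At every other node, let $\Lambda_v$ consist of the loads of the non-empty sets $R\cap T(v)$. If the root is not busy, we are done.

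Otherwise, for each non-busy $v$ with a busy parent, regard these sets as *pieces* located at the parent. Sweep the pieces of load less than $\alpha$ with threshold $\alpha$. Define new items to be the other pieces and the closed bundles, each bundle located where it was closed. Their sizes lie in $Y\cap[\alpha,1]$.

Apply Lemma 7 with the closed bundles as blocks. A route that met a bundle already passed through its location, so reassignment keeps the traffic at most $u$. The removed bundles in $T(v)$ are charged to different routes meeting $T(v)$, so their total size is at most $2\alpha u_v$. Serve them by Lemma 6. The new items now have a solution with no traffic at non-busy nodes, and with traffic at most
$$u_v+4\alpha u_v+1\le(1+5\alpha)u_v$$
at busy nodes.

At the busy nodes, use the plan that Lemma 9 gives for this solution. Add one label for the load of the open bundle leaving the node, if there is one. The result is a plan for the original items, because the small pieces and open bundles arriving at a node are exactly the contents of the bundles closed there and of the open bundle leaving it.

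The added label costs at most $\alpha u_vL_v$. The overall factor is at most $(1+\alpha)(1+5\alpha)+\alpha\le1+10\alpha$, and we may take $\beta=\max\{r,\beta_0+1\}$. □

*Proof of Theorem 2(c).* Apply Lemmas 10, 8, and 5 with $Y=\{1/C,2/C,\dots,1\}$ and $r$ large. □

### 4.4 Arbitrary Demands

For large $C$ we must round the demands. As in [19], we confine the additional vehicles to edges that already have traffic at least 2. Let $\psi(1)=1$, and let $\psi(j)=j+1$ for $j\ge2$.

**Lemma 11.** *An inner model $\mathcal R_1$ of size polynomial in $n$ can be built in polynomial time such that, for every $L>0$ and every traffic vector $u$,*
$$\min_{t\in\mathcal R_1}L\cdot t\le(1+34\alpha)\sum_vL_v\,\psi(u_v).$$

*Proof.* Let $Y$ consist of all numbers in $(0,1]$ that are sums, with repetition, of $\alpha/n$ and of sub-tree demands $D(T(v))>\alpha$. This set is additive, and $|Y|=n^{O(r)}$. Let $Y'$ consist of $Y$ and all sub-tree demands that are at most 1. Let $\mathcal R_1$ be the model of Lemma 8 for $(Y',\beta)$, with $\beta$ from Lemma 10.

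Fix a solution with traffic $u$. An *atom* is a maximal sub-tree $T(v)$ with $u_v=1$. Contract each atom to a leaf carrying one item, whose size is the demand of the atom. If that size is at most $\alpha$, call the item small and round its size up to a multiple of $\alpha/n$. All sizes now lie in $Y$, and every load has grown by less than $\alpha$.

From each overloaded route, remove small items one at a time until the route is feasible. Less than $2\alpha$ is removed from each route. Serve the removed items by Lemma 6. The traffic is 1 at each contracted atom. At every other node it is at most $u_v+4\alpha u_v+1\le(1+4\alpha)\psi(u_v)$.

Apply Lemma 10 to the contracted tree. Extend the plan to each node $v$ strictly inside an atom by the single label $D(T(v))$. This gives a $(Y',\beta)$-plan for the customers, and $(1+10\alpha)(1+4\alpha)\le1+34\alpha$. □

*Proof of Theorem 2(b).* Since $\psi(j)\le3j/2$, the claim follows from Lemmas 11 and 5 with $r$ large. □

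## 5 Profile Formulation

The label formulation is weakest on edges of traffic 2. Our second model loses nothing on those edges, but may double the traffic on edges of traffic 1 or of very high traffic. This is the only place where unlimited preprocessing is used.

**Lemma 12.** *There is an inner model $\mathcal R_2$ of size $n^{O(r^3)}$ that contains, for every traffic vector $u$, a point $t$ with*
$$t_v\le\begin{cases}2&\text{if }u_v\le2,\\ u_v+1&\text{if }3\le u_v\le r,\\ 2u_v&\text{if }u_v>r.\end{cases}$$

*Proof.* Call $v$ and $T(v)$ *light* if $D(T(v))\le r$, and *tiny* if $D(T(v))\le1/(2r)$. The maximal light sub-trees partition the customers. Let $S$ be one of them.

A solution for the customers of $S$ is *tidy* if it has at most $2r+1$ routes and traffic at most 2 at every tiny node. Its *profile* is the vector on $S$ that equals 2 at tiny nodes and equals the traffic elsewhere.

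There are few profiles. The non-tiny nodes of $S$, if any, form a tree with at most $2r^2$ leaves. Along each downward path of that tree, the traffic is non-increasing with values in $\{1,\dots,2r+1\}$, so it is determined by $2r$ positions. Hence only $n^{O(r^3)}$ profiles occur.

Define $\mathcal R_2$ by two requirements. On each maximal light sub-tree, $t$ is a convex combination of the profiles of its tidy solutions. At each node that is not light, $t_v=\lceil2D(T(v))\rceil$. One non-negative variable per profile describes this polytope.

To see that $\mathcal R_2\subseteq P$, choose a tidy solution in each $S$, regard its routes as items at the top of $S$, and apply Lemma 6. Merging does not increase the traffic inside $S$. Thus every vertex of $\mathcal R_2$ dominates a traffic vector.

Now take a solution with traffic $u$ and restrict it to $S$. Merge routes as long as two fit together. At most $2r$ routes remain, since any two have total load above 1. Apply Lemma 7, taking as blocks the maximal tiny sub-trees whose current traffic is at least 3. The removed blocks have total demand at most $2r\cdot\frac1{2r}=1$, so one new route serves them all.

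Each block is now served by a single route, and the other maximal tiny sub-trees are unchanged. The solution is therefore tidy. At a non-tiny node the traffic can rise only through the new route. This happens only above a block, where the traffic was already at least 3. The profile thus satisfies $t_v\le2$ when $u_v\le2$, and $t_v\le u_v+1\le2u_v$ throughout $S$.

Finally, if $v$ is not light, then $u_v\ge D(T(v))>r$ and $t_v=\lceil2D(T(v))\rceil\le2u_v$. □

*Proof of Theorem 2(a).* Since $P$ is convex,
$$\mathcal R=\tfrac23\,\mathcal R_1+\tfrac13\,\mathcal R_2$$
is an inner model. Its size is polynomial in $n$. Given $L>0$, let $u$ be the traffic of an optimal solution. Apart from the factor $1+34\alpha$, Lemmas 11 and 12 charge the following multiples of $L_v$.

| Traffic $u_v$ | $\mathcal R_1$ | $\mathcal R_2$ | $\mathcal R$ |
|---|---|---|---|
| $1$ | $1$ | $2$ | $4/3$ |
| $2$ | $3$ | $2$ | $8/3$ |
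| $3,\dots,r$ | $u_v+1$ | $u_v+1$ | $u_v+1$ |
| above $r$ | $u_v+1$ | $2u_v$ | $(4u_v+2)/3$ |

Every entry in the last column is at most $\frac43(1+\alpha)u_v$. Therefore
$$\min_{t\in\mathcal R}L\cdot t\le\tfrac43(1+\alpha)(1+34\alpha)\,\mathrm{IP}(L).$$
Lemma 5, with $r$ large, completes the proof. □

## 6 Conclusions

Among polynomial-size linear models of the TCVRP whose constraints do not depend on the edge lengths, the supremum of the worst-case LP/IP guarantee is exactly $3/4$. No polynomial number of valid inequalities or additional variables can lift the guarantee of the Chandran–Raghavan formulations to a larger constant. This holds even if every bin-packing subproblem is solved exactly.

Expensive preprocessing does help, since it raises the limit from $2/3$ (assuming P ≠ NP) to $3/4$. For the same reason, the models of Theorem 2(a) with $\varepsilon<1/12$ cannot be built in polynomial time unless P = NP. The lower bound also needs a large capacity. By Theorem 2(c), no constant barrier exists when $C$ is polynomial in $n$, which is consistent with the experiments at $C=100$ in [7].

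Our models have polynomial size of high degree and are not intended for computation. We leave open whether strength close to $3/4$ is possible with nearly linear size, and how far the exponent $1/7$ can be raised.
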